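# Optimal Spot Instance Savings at Every Delay Target under Renewal Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs can wait for a cheap spot instance or move to an expensive on-demand instance, subject to an average delay target δ. When jobs and spots arrive as independent renewal processes with known laws, we characterize the minimum cost over all non-anticipating policies for every δ. It equals the value of a stopping problem for a single job, and an index policy attains it. This corrects and extends a theorem of Bhuyan, Bhatia, Kodialam and Lakshman, whose cost formula holds for all small δ only if spots are Poisson. We also prove a guarantee for their greedy heuristic. If both inter-arrival times have finite variance, a fixed queue cap matches the optimal cost with extra delay at most nine times the sum of the two mean residual times. This holds at every load and target, and nine cannot be replaced by a number below one.

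## I. Introduction

Cloud providers sell spare capacity as spot instances, at a large discount but with uncertain availability. A user with a stream of delay-sensitive jobs must decide how many jobs to keep waiting for this capacity, and for how long.

Bhuyan et al. [1] formulated this question for renewal arrivals, with job rate $\lambda$, spot rate $\mu$, spot cost $1$ and on-demand cost $k$. Their Theorem 2 states that for small δ a queue of length one is optimal, with cost $k-(k-1)\mu\delta$. For larger δ, their Theorem 4 describes a greedy policy that caps the queue. They support its near-optimality by experiments and leave the optimal cost open.

The small-δ theorem also needs a correction. Its proof identifies the probability that a spot finds the queue empty with the fraction of time the queue is empty. These can differ when spots are not Poisson.

***Main Contributions:*** We optimize over all non-anticipating policies, a class that contains those of [1].

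1. For every δ and all renewal laws with finite means, we characterize the optimal cost and give an optimal policy (Theorem 1).
2. The formula of [1] holds for all small δ if and only if spots are Poisson, and we find its exact range in that case (Theorem 2).
3. Queue length one is optimal for small δ whenever the spot inter-arrival time satisfies $P(S\le t)=O(t)$. If this fails and jobs are Poisson, no bounded queue is optimal at any δ (Theorem 3).
4. With finite variances, the greedy policy is optimal up to an additive delay that does not depend on δ (Theorem 4). The order of this bound is tight in the worst case (Section V).

## II. Model and Preliminaries

### A. Analytical model

Jobs and spots arrive as independent stationary renewal processes on the real line. Their inter-arrival times $A,S>0$ have finite means $1/\lambda$ and $1/\mu$. The queue $Q(t)$ starts empty at time $0$.

A spot serves one waiting job at cost $1$, and is lost if the queue is empty. At any time the scheduler may *evict* jobs to on-demand service, at cost $k>1$ each. Evictions follow any arrival at the same instant. A policy may use the past of both processes, including lost spots, and an independent random seed.

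Let $D(H)$ count the jobs served by spots up to time $H$. The *saving* and the average delay, in the form given by Little's law, are

$$s=\liminf_{H\to\infty}\frac{E\,D(H)}{\lambda H},\qquad d=\limsup_{H\to\infty}\frac{E\int_0^H Q(t)\,dt}{\lambda H}.$$

The cost per job is $k-(k-1)s$. For $\delta>0$ the goal is therefore to find

$$s^*(\delta)=\sup\{s: d\le\delta\}.$$

Both $s$ and $d$ depend only on counts, so the choice of which job to serve or evict does not matter. In particular, our results apply to first-come-first-served queues.

| Notation | Meaning |
|---|---|
| $N_A(I),\ N_S(I)$ | numbers of job and spot arrivals in an interval $I$ |
| $a,\ b$ | *ages*: times since the last job and the last spot |
| $r_A=\lambda E[A^2]/2$ | stationary mean age, and mean residual time, for jobs |
| $r_S=\mu E[S^2]/2$ | the same for spots |
| $r$ | $r_A+r_S$ |

We use Campbell's formula [4]: for measurable $f\ge0$,

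$$E\sum_{\text{job arrivals }u}f(u,\text{input seen from }u)=\lambda\int E^0f(u,\cdot)\,du .$$

Under $E^0$, a *tagged job* arrives at time $0$, the job process renews at that instant, and the spot process is stationary and independent. We omit the superscript below.

### B. A single waiting job

Define the *rank* of the tagged job, and the time at which it reaches zero, by

$$R_t=1+N_A(0,t]-N_S(0,t],\qquad B=\inf\{t:R_t=0\}.$$

Neither depends on any policy. A *rule* is a possibly randomized stopping time $\tau\le B$. The job is *served* if $\tau=B<\infty$. Write $s(\tau)$ for the probability of this event, and $d(\tau)=E\tau$.

The state $X_t=(R_t,a_t,b_t)$ is Markov. For a delay price $h>0$ and a starting state $x=(n,a,b)$ with initial rank $n$, put

$$V_h(x)=\sup_\tau\,[s(\tau)-h\,d(\tau)]\in[0,1],$$

with value $1$ at rank $0$. The tagged job has value $v(h)=E\,V_h(1,0,b_0)$, where $b_0$ is the stationary spot age. These values are convex in $h$, hence continuous on $(0,\infty)$.

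We also use *announced* states, in which the next spot is known to come after time $z>0$ and the spot process then renews as usual. Their value is written $U_h(n,a,z)$. Simultaneous arrivals, which have probability zero for the tagged job, are counted together. We drop $h$ when it is fixed.

**Lemma 1.** *Let $x$ be a state of either kind with positive rank, let $V$ denote the value on both kinds, and let $\xi$ be the time of the next job or spot arrival.*

*(a) The rule $\tau_h=B\wedge\inf\{t:V(X_t)=0\}$ is optimal, and $E\tau_h\le1/h$. Any rule $\tau$ has payoff at most $V(x)-E[V(X_\tau);\tau<B]$.*

*(b) $V(x)\le E\big[V(X_\xi)-h\int_0^\xi \mathbf 1\{V(X_t)>0\}\,dt\big]$.*

Part (b) says that forced waiting loses value only while $V=0$. The proof uses the standard arrival-by-arrival recursion, as in [6].

*Proof.* Given its seed, a rule acts as a deadline $t\in[0,\infty]$ until the next arrival. Put

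$$\varphi_f(t)=E[f(X_\xi);\xi\le t]-h\int_0^tP(\xi>u)\,du .$$

The values among rules that stop by the $m$th arrival are obtained by iterating $f\mapsto\sup_t\varphi_f(t)$, keeping value $1$ at rank $0$. They are Borel because $\varphi_f$ is right-continuous, and they increase to $V$. Hence $V(x)=\sup_t\varphi(t)$, where $\varphi=\varphi_V$. Since $\varphi$ has only upward jumps and is continuous at $\infty$, it has a smallest maximizer.

Let $x_t$ be the state after time $t$ with no arrival. The Markov property gives

$$M(t):=\max_{u\ge t}\varphi(u)=\varphi(t)+P(\xi>t)V(x_t).\tag{1}$$

So the smallest maximizing deadline stops at the first zero of $V(x_t)$. If $e_m$ is the $m$th arrival time, iteration gives

$$V(x)=E[V(X_{\tau_h\wedge e_m})-h(\tau_h\wedge e_m)].$$

Thus $E\tau_h\le 1/h$, and letting $m\to\infty$ proves optimality. The last claim in (a) holds because any rule can be continued optimally from the point where it stops.

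For (b), $M$ is nonincreasing and $M(t)-M(t')\le h\int_t^{t'}P(\xi>u)\,du$ for $t<t'$. If $M(t)>\varphi(t)$, right-continuity of $\varphi$ makes $M$ constant just to the right of $t$. Integrating $-M'$ and using (1),

$$V(x)-\varphi(\infty)\le h\int_0^\infty P(\xi>t)\mathbf 1\{V(x_t)=0\}\,dt .$$

Substituting $\varphi(\infty)=E\,V(X_\xi)-hE\xi$ gives (b). ∎

**Lemma 2.** *The value does not decrease if the rank is lowered or the time to the next spot is made stochastically smaller. Moreover, for $n,i\ge1$,*

$$V(n+1,a,b)\le V(n,a,0),\qquad U(n+1,a,z)\le V(n,a,0),\tag{2}$$

$$V(n,a,b)\le E\,U(n,a,Z_b),\tag{3}$$

$$V(n+i-1,a,0)\le E\,U(n,a,S_1+\dots+S_i).\tag{4}$$

*Here $Z_b$ is the residual spot time at age $b$, and the $S_l$ are independent copies of $S$.*

*Proof.* Suppose a job can simulate, from its past and its seed, another problem whose rank is never below its own. By following a rule for that problem, it is served at least as often and waits no longer.

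For a lower rank, use the same arrivals. For an earlier first spot at $Z'$, draw $Z\ge Z'$ from a monotone coupling when that spot arrives, and delay all spots by $Z-Z'$ in the simulation. The case $Z'=0$ gives (2).

Revealing the next spot time gives (3). For (4), reveal the first $i$ spot times and move the first $i-1$ spots to time $0$. ∎

### C. Optimal cost for a general system

Define a Gittins-type index [5] of the state $x$ by

$$\gamma(x)=\sup\{s(\tau)/d(\tau):\ 0<d(\tau)<\infty\},$$

where rules start from $x$. Then $V_h(x)>0$ exactly when $\gamma(x)>h$. By Lemma 2, $\gamma$ is nonincreasing in the rank.

**Theorem 1.** *For every $\delta>0$, the minimum cost per job is $k-(k-1)s^*(\delta)$, where*

$$s^*(\delta)=\max\{s(\tau):d(\tau)\le\delta\}=\inf_{h>0}\,[v(h)+h\delta].\tag{5}$$

*For some $h\ge0$, the minimum is attained by tossing one biased coin at the start to choose between two policies:*

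- *evict while $\gamma(Q,a,b)\le h$;*
- *evict while $\gamma(Q,a,b)<h$.*

The whole scheduling problem thus reduces to one job watching an uncontrolled process. The proof starts from the last-come-first-served device of Hassin [2] and Xu and Shanthikumar [3]. The final randomization is the usual one for a single constraint [7].

*Proof.* **From policies to rules.** Relabel any policy so that spots serve the newest job and evictions remove the oldest. While a job waits, no later job is evicted and no spot is lost. Its position, counted from the newest, therefore equals its rank. Its waiting time is a rule, and it is served exactly when it stays until its own time $B$.

Fix a horizon $H$. Draw an arrival time $u$ uniformly from $(0,H]$, and use the rule of a job arriving at $u$, truncated at $H-u$. By Campbell's formula this randomized rule has

$$s(\tau)=\frac{E\,D(H)}{\lambda H},\qquad d(\tau)=\frac{E\int_0^HQ(t)\,dt}{\lambda H}.$$

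Every rule satisfies $s(\tau)\le v(h)+h\,d(\tau)$. Letting $H\to\infty$ gives $s^*(\delta)\le v(h)+h\delta$ for all $h>0$.

**From rules to policies.** Suppose every job leaves at the hitting time of a common set of states that is closed under raising the rank. Older waiting jobs have higher ranks, so a job is evicted only when all older jobs have left. The waiting jobs therefore have ranks $1,\dots,Q$, and every spot that finds a nonempty queue serves one.

This is a valid policy. By Campbell's formula, its saving and delay equal those of the rule. The construction applies to

$$\tau_h=B\wedge\inf\{t:\gamma(X_t)\le h\},\qquad \bar\tau_h=B\wedge\inf\{t:\gamma(X_t)<h\},$$

which give the two policies in the statement.

**Meeting the target.** Write $d(h)=E\tau_h$. This function is nonincreasing and at most $1/h$.

As $h'\uparrow h$, the rules $\tau_{h'}$ decrease to $\bar\tau_h$, and their savings and delays converge to those of $\bar\tau_h$. By continuity of $v$, the rule $\bar\tau_h$ is optimal at price $h$.

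As $h'\downarrow h$, they increase to a rule $\tau'\le\tau_h$. Its delay is the limit of their delays, and its saving is at least the limit of their savings. So $\tau'$ is optimal at price $h$, and Lemma 1(a) forces $\tau'=\tau_h$. Thus $d(\cdot)$ is right-continuous, with left limits $E\bar\tau_h$.

If $\delta<d(0+)$, take the least $h>0$ with $d(h)\le\delta$. A mixture of $\tau_h$ and $\bar\tau_h$ has delay δ and saving $v(h)+h\delta$, which meets the upper bound.

If $\delta\ge d(0+)$, the rule $\tau'=\lim_{h\downarrow0}\tau_h$ is feasible. Its saving is at least $v(0+)=P(B<\infty)$, the largest possible. It therefore stops unserved only where service has probability zero, that is, where $\gamma=0$. Hence $\tau'=\tau_0$. ∎

The *cap-$N$ policy* admits a job when $Q<N$ and lets it wait until served. It corresponds to the rule $\sigma_N=B\wedge\inf\{t:R_t>N\}$. We write $s_N$ and $d_N$ for its saving and delay. Both increase to their values at $N=\infty$, where $\sigma_\infty=B$.

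## III. Optimal Scheduling under Low Target Delay δ

### A. Optimal cost

Let

$$\kappa=\sup_{b,t}\ \frac{P(b<S\le b+t)}{\int_b^{b+t}P(S>u)\,du},$$

where the supremum is over $b\ge0$ and $t>0$ with positive denominator. This is the essential supremum of the hazard rate of $S$, and it is infinite if $S$ has no density.

**Theorem 2.** *For every job law, $s^*(\delta)/\delta\to\kappa$ as $\delta\downarrow0$. We have $\kappa\ge\mu$, with equality only for exponential $S$. For exponential $S$, the optimal cost is $k-(k-1)\mu\delta$ if and only if $\delta\le P(S<A)/\mu$.*

A small delay budget should be spent at the ages when a spot is most likely to come.

*Proof.* If $\kappa<\infty$, the spot process has stochastic intensity at most $\kappa$, so $E\,N_S(0,\tau]\le\kappa E\tau$. Service from rank $n$ needs at least $n$ spots. Hence

$$\gamma(n,a,b)\le\kappa/n,\qquad s^*(\delta)\le\kappa\delta.\tag{6}$$

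Now take $h<h'<\kappa$. By repeated bisection, there are arbitrarily short intervals $(b,e]$ with

$$P(b<S\le e)>h'\int_b^eP(S>u)\,du .$$

Choose one with $h'P(A>e-b)>h$. The displayed inequality persists when $b$ is increased slightly, so it holds for a set of initial ages $b'$ of positive stationary probability. From such an age, wait until the first spot or until spot age $e$. The payoff is at least

$$\frac{P(A>e-b)\,P(b'<S\le e)-h\int_{b'}^eP(S>u)\,du}{P(S>b')}>0.$$

Therefore

$$v(h)>0\quad\text{for all }0<h<\kappa.\tag{7}$$

Using a rule of positive payoff with a small probability gives $s^*(\delta)>h\delta$ for small δ. With (6), this proves the limit.

Taking $b=0$ and $t\to\infty$ gives $\kappa\ge\mu$. If $\kappa=\mu$, the law of $S$ is dominated by the probability measure $\mu P(S>u)\,du$. The two are then equal, so $S$ is exponential.

For exponential $S$, cap one has $s_1=P(S<A)$ and $d_1=s_1/\mu$. Mixing it with cap zero attains (6) for $\delta\le d_1$. A served job needs at least two spots unless the first spot precedes the next job. So every rule satisfies $\mu\,d(\tau)\ge2s(\tau)-s_1$. For $\delta>d_1$ this gives $s^*(\delta)\le(\mu\delta+s_1)/2<\mu\delta$. ∎

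**Remark 1.** The formula of [1] can also fail within their own policy class. Take Poisson jobs, $S\equiv1/\mu$, one slot and a small joining probability. Every admitted job is served after waiting less than $1/\mu$, so $s>\mu d$.

### B. Optimal queue length

**Theorem 3.**

*(a) Suppose $P(S\le t)=O(t)$ as $t\downarrow0$. For every job law there is $\delta_0>0$ such that, for each $\delta<\delta_0$, some optimal policy keeps $Q\le1$.*

*(b) Suppose this condition fails and jobs are Poisson. Then for every $\delta>0$ and every finite $N$, no policy that keeps $Q\le N$ is optimal.*

Case (a) includes deterministic times and all bounded densities. Case (b) includes Gamma and Weibull laws with shape below one.

*Proof.* (a) We first show that $h_0:=\sup_b\gamma(2,0,b)<\kappa$. If $\kappa<\infty$, this follows from (6).

If $\kappa=\infty$, use $h_0\le\gamma(1,0,0)$, which follows from (2). Starting at $(1,0,0)$, let $\theta$ be the time at which a rule stops if no spot has come. It is independent of the first spot time $S$. Service requires $S\le\theta$, and $\tau\ge S\wedge\theta$. Hence

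$$h_0\le\sup_{t>0}\frac{P(S\le t)}{E[S\wedge t]}<\infty .$$

Choose $h_1\in(h_0,\kappa)$. By (7), $\delta_0:=d(h_1)$ is positive. For $\delta<\delta_0$, the price in Theorem 1 exceeds $h_1$. Both of its policies then evict as soon as the queue reaches two.

(b) The job age is irrelevant, so we omit it. Fix $h>0$. Waiting up to time $t$ for a spot gives, for $b<t$,

$$V(n,b)\ge e^{-\lambda t}P(b<S\le t)\,V(n-1,0)-ht .$$

We have $V(0,0)=1$ and $\limsup_{t\downarrow0}P(S\le t)/t=\infty$. Induction on $n$ gives $c,\varepsilon>0$ such that $V(n,b)\ge c$ whenever $n\le N+1$ and $b\le\varepsilon$. We may assume $P(S>\varepsilon)>0$.

Let $G$ be the event that $b_0\le\varepsilon/2$ and that $(0,\varepsilon/2]$ contains $N$ jobs and no spot. It has positive probability. A policy with $Q\le N$ produces rules $\tau\le\sigma_N$, and on $G$ these stop unserved at a state with $V\ge c$. By Lemma 1(a), the policy satisfies

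$$s-hd\le v(h)-cP(G).$$

If $\delta<d(0+)$, then $s^*(\delta)=v(h)+h\delta$ for some $h>0$, so the policy is not optimal. Otherwise $s^*(\delta)=P(B<\infty)>s_N\ge s$. The strict inequality holds because, with positive probability, the next arrivals are $N$ jobs followed by $N+1$ spots. ∎

### C. Solving for common distributions

For increasing hazard rates, a clock takes the place of the fractional admission used in [1].

**Corollary 1.** *Suppose jobs are Poisson and $Z_b$ is stochastically nonincreasing in $b$. For every δ, a mixture of two policies of the following form is optimal, where $N$ and $t$ may be infinite. Admit if $Q<N$, admit at $Q=N$ exactly when the spot age exceeds $t$, and reject otherwise. Admitted jobs wait until served.*

*Proof.* By Lemma 2, $\gamma(n,b)$ is nondecreasing in $b$ and $\gamma(n+1,b)\le\gamma(n,0)$. For either policy of Theorem 1, let $N$ be the largest rank kept at age $0$. Ranks up to $N$ are always kept, and ranks above $N+1$ never are. Rank $N+1$ is kept beyond an age threshold. Evictions thus occur only at job arrivals, where they can be treated as rejections. ∎

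**Corollary 2.** *Suppose jobs are Poisson and $S\equiv1/\mu$. For $0<w\le1/\mu$,*

$$s^*(\delta)=\frac\mu\lambda(1-e^{-\lambda w})\quad\text{at}\quad\delta=\frac\mu\lambda\Big(w-\frac{1-e^{-\lambda w}}{\lambda}\Big).$$

*In particular, $s^*(\delta)\sim\sqrt{2\mu\delta}$ as $\delta\downarrow0$.*

*Proof.* Take $h=\lambda/(e^{\lambda w}-1)$. At rank one, with the spot due in time $z$, waiting until the next arrival pays

$$g(z)=e^{-\lambda z}-h(1-e^{-\lambda z})/\lambda .$$

This is positive exactly when $z<w$. Since $g(1/\mu)\le0$ and $V(2,b)\le V(1,0)$, conditioning on the first arrival gives $V(1,0)\le(1-e^{-\lambda/\mu})V(1,0)$.

Thus $V(1,0)=V(2,b)=0$, and $\tau_h$ waits until the next arrival exactly when $z<w$. Averaging over $z$, uniform on $(0,1/\mu)$, gives the stated saving and delay. They are optimal by (5). ∎

## IV. Scheduling under High Target Delay δ

### A. A fixed cap is near-optimal

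The index policy uses both laws and both ages. The next theorem bounds what is lost by using only the queue length. It holds for all δ and is most informative when δ is large.

**Theorem 4.** *Suppose $E[A^2]$ and $E[S^2]$ are finite. For every $\delta>0$ there is a cap $N\in\{0,1,\dots,\infty\}$ with*

$$s_N\ge s^*(\delta)\qquad\text{and}\qquad d_N\le\delta+9r .$$

The optimal policy may empty a long queue when an age becomes large, so it need not stay close to any fixed cap. We show that, at a suitable price, it is close enough on average. Write $F(n)=V_h(n,0,0)$.

**Lemma 3.** *Suppose $N\ge1$ and $F(N)=2hr_S$. Given job age $a$ at time $0$, let $J(a,z)$ be the expected number of jobs in $(0,z]$, and let $L(a,z)$ be the expected time of the first job after $z$. Then*

$$\#\{1\le n\le N:U(n,a,z)=0\}\le 2J+\tfrac43\mu(2L+a+z)+1 .$$

*Proof.* Suppose $U(n,a,z)=0$. Put

$$j=\lfloor2J\rfloor,\qquad m=n+j,\qquad y=2L+a+z,\qquad i=\lceil 4\mu y/3\rceil .$$

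We show that $N<n+j+i$. This leaves at most $j+i$ possible values of $n\le N$, which proves the lemma.

**Step 1: $F(m)\le2hL$.** Start from the announced state $(n,a,z)$. Let $K=N_A(0,z]$, and let $\ell$ be the first job arrival after $z$. The rank at time $\ell+t$ is at most

$$n+K+N_A(\ell,\ell+t]-N_S(z,z+t].$$

Given $(K,\ell)$, this expression is an observable copy of the rank process started at $(n+K,0,0)$. Wait until $\ell$, unless served earlier, and then follow the optimal rule for the copy. This gives

$$0=U(n,a,z)\ge E\,F(n+K)-hL .$$

Markov's inequality gives $P(K\le j)\ge1/2$. Since $F$ is nonnegative and nonincreasing, $F(m)\le2hL$.

**Step 2: $U(m+1,0,w)\le h(y-w)^+$ for every $w>0$.** For $w\le a+z$, this follows from (2) and Step 1.

Otherwise put $t_0=w-a-z>0$, and run $\tau_h$ from the announced state $(m+1,0,w)$. The rank cannot fall before time $w$. Let $t'$ be the last job arrival before $t_0$, counting time $0$ as an arrival. Let $\zeta\ge t_0$ be the next one.

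Suppose $\zeta>t_0+a$. At time $t'+a<w-z$, the job age is exactly $a$, the rank is at least $n$, and the spot is more than $z$ away. By Lemma 2, the value there is at most $U(n,a,z)=0$. So $\tau_h$ has stopped unserved by then.

Service is therefore possible only on the event $G=\{\zeta\le t_0+a,\ \tau_h\ge\zeta\}$. On $G$, the job has paid at least $ht_0$ by time $\zeta<w$. Its value at $\zeta$ is at most $F(m)$, by Lemma 2. Hence

$$U(m+1,0,w)\le P(G)\,(F(m)-ht_0)\le h(2L-t_0)^+=h(y-w)^+ .$$

**Step 3: $F(m+i)<F(N)$.** Let $T=S_1+\dots+S_i$. By (4) and Step 2,

$$F(m+i)\le h\,E(y-T)^+ .$$

Our choice of $i$ gives $y-T\le(i/\mu-T)-i/(4\mu)$. The inequality $(x-c)^+\le x^2/(4c)$, valid for $c>0$, then yields

$$F(m+i)\le h\,\frac{\operatorname{Var}T}{i/\mu}=h\mu\operatorname{Var}S<2hr_S=F(N).$$

Since $F$ is nonincreasing, $N<m+i$. ∎

In light traffic we need no cap at all.

**Lemma 4.** *If $\rho=\lambda/\mu<1$, then $E\,B\le r/(1-\rho)$.*

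*Proof.* By Campbell's formula, $\lambda E\,B=E\,Q_\infty$, where $Q_\infty$ counts the jobs that arrived before time $0$ and whose ranks have not yet reached zero. Equivalently,

$$Q_\infty=\sup_{t\ge0}\big(N_A[-t,0]-N_S[-t,0]\big).$$

Look backwards from $0$. Jobs lie at distances $\alpha_1<\alpha_2<\cdots$, with gaps $A_l=\alpha_{l+1}-\alpha_l$, and spots lie at distances $b,\ b+S_1,\dots$

If $Q_\infty\ge n$, then $\alpha_{n+m}\le b+S_1+\dots+S_m$ for some $m\ge0$. Thus $\alpha_n\le b+W_n$, where

$$W_n=\sup_{m\ge0}\sum_{l=1}^m(S_l-A_{n+l-1}).$$

This variable is independent of $(\alpha_n,b)$ and has the law of the stationary GI/GI/1 waiting time $W$. Summing over $n$ and using stationarity gives $E\,Q_\infty\le\lambda(r_S+E\,W)$. Kingman's bound [8] states that

$$E\,W\le\frac{\lambda(\operatorname{Var}A+\operatorname{Var}S)}{2(1-\rho)}.$$

The right side is at most $(r_A+\rho r_S)/(1-\rho)$, and the lemma follows. ∎

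*Proof of Theorem 4.* If $\lambda/\mu\le4/5$, Lemma 4 gives $s_\infty=1$ and $d_\infty\le5r$. Assume from now on that $\mu/\lambda<5/4$.

We claim that every finite $N$ with $s_N<s^*(\delta)$ satisfies

$$d_N\le\delta+4r_S+\frac{4\mu r+1}{\lambda}.\tag{8}$$

This is trivial for $N=0$, so let $N\ge1$.

**Choosing the price.** Since $s_N<P(B<\infty)$, service has positive probability from some state $(N+1,0,b)$. By (2), $V_h(N,0,0)$ stays bounded away from zero as $h\downarrow0$. It is continuous in $h$ and at most $1$. We can therefore fix $h>0$ with $F(N)=2hr_S$.

**The loss of the cap.** For the tagged job, let $Z_t$ be the time to the next spot. Put $Y_t=U(R_t,a_t,Z_t)$, with $Y_t=1$ at rank zero. By (3), $v(h)\le E\,Y_0$.

At each arrival time $e_m<\sigma_N$, starting with $e_0=0$, condition on the past and on $Z_{e_m}$. Apply Lemma 1(b), followed by (3) if the next arrival is a spot. Writing $E_m$ for this conditional expectation, we get

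$$Y_{e_m}\le E_m\Big[Y_{e_{m+1}}-h\int_{e_m}^{e_{m+1}}\mathbf 1\{Y_t>0\}\,dt\Big].$$

We may sum these inequalities up to $\sigma_N$, because $Y$ is bounded and $d_N\le N/\lambda$. If the job is evicted at $\sigma_N$, then $Y_{\sigma_N}=U(N+1,0,Z_{\sigma_N})\le F(N)$ by (2). Hence

$$v(h)\le s_N+2hr_S-hd_N+h\,E\int_0^{\sigma_N}\mathbf 1\{Y_t=0\}\,dt.\tag{9}$$

**Averaging over the ages.** Let every job of the stationary input use $\sigma_N$. By Campbell's formula, $\lambda$ times the last expectation in (9) is the mean number of waiting jobs with $Y=0$ at a fixed time. These jobs share the same $(a,Z)$ and have distinct ranks in $\{1,\dots,N\}$. Lemma 3 therefore bounds their number.

In stationarity, $E\,a=r_A$ and $E\,Z=r_S$. Since $Z$ is independent of the stationary job process,

$$E\,J(a,Z)=\lambda r_S,\qquad E\,L(a,Z)=r_S+r_A .$$

Consequently,

$$\lambda\,E\int_0^{\sigma_N}\mathbf 1\{Y_t=0\}\,dt\le2\lambda r_S+4\mu r+1 .$$

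Insert this in (9), and use $v(h)\ge s^*(\delta)-h\delta>s_N-h\delta$. Dividing by $h$ proves (8).

**Choosing the cap.** If $s_N<s^*(\delta)$ for all finite $N$, then (8) passes to $N=\infty$, and $s_\infty\ge s^*(\delta)$.

Otherwise take the least $N$ with $s_N\ge s^*(\delta)$. It is at least one, because $s^*(\delta)>0$. The queues under caps $N-1$ and $N$ differ by at most one, so $d_N\le d_{N-1}+1/\lambda$.

In both cases, using $1/\lambda\le2r_A$,

$$d_N\le\delta+4r_S+\frac2\lambda+\frac{4\mu r}\lambda\le\delta+4r+5r .\qquad∎$$

### B. Guarantee for the greedy policy

The greedy policy of [1] takes the largest cap whose delay meets the target. It then spends the remaining slack by admitting to one more slot with some probability. If all caps meet the target, we take it to admit every job. Let $s_g(\delta)$ be its saving.

**Corollary 3.** *With finite variances, $s_g(\delta+9r)\ge s^*(\delta)$ for every $\delta>0$. For $\delta>9r$,*

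$$s_g(\delta)\ge(1-9r/\delta)\,s^*(\delta).$$

*Proof.* At target $\delta+9r$, the greedy cap is at least the cap $N$ of Theorem 4. The greedy queue is then pathwise at least the cap-$N$ queue, so it uses every spot that cap $N$ uses.

For the second claim, $s^*$ is nonnegative and concave by (5). Hence $s^*(\delta-9r)\ge(1-9r/\delta)s^*(\delta)$. ∎

## V. A Worst-Case Example

**Proposition 1.** *Theorem 4 is false if $9$ is replaced by any number below $1$. It is also false if $9r$ is replaced by any constant multiple of $1/\lambda+1/\mu$.*

*Proof.* Let $\lambda$ be a large integer and $A\equiv1/\lambda$. Let $S=1$ with probability $\lambda^{-1/2}$, and $S=\varepsilon$ otherwise. Spots then come in bursts separated by unit gaps, and the burst size $K$ is geometric with mean $\sqrt\lambda$. Below, $o(1)$ refers to $\varepsilon\to0$ with $\lambda$ fixed.

Consider the policy that admits every job and, when the spot age reaches $\varepsilon$ with no new spot, evicts all jobs older than the last spot. Each burst finds $\lambda$ jobs, so the policy serves at least $E[K\wedge\lambda]$ jobs per burst on average. Its delay is

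$$\delta\le\frac12+\frac1{2\lambda}+o(1).$$

A cap below $\lambda$ serves at most $E[K\wedge(\lambda-1)]+o(1)$ jobs per burst, which is strictly fewer for small $\varepsilon$. Any cap with $s_N\ge s^*(\delta)$ thus has $N\ge\lambda$.

Under such a cap, each burst finds at least $\lambda$ jobs and leaves at least $\lambda-K$ of them waiting through the next unit gap. So $d_N\ge1-\lambda^{-1/2}-o(1)$.

Let $\varepsilon\to0$ and then $\lambda\to\infty$. The required extra delay has lower limit at least $1/2$, while $r\to1/2$ and $1/\lambda+1/\mu\to0$. ∎

## VI. Related Work

The model and the greedy policy are due to Bhuyan et al. [1]. Their companion paper [9] treats hard deadlines by competitive analysis.

Threshold admission goes back to Naor [10] for M/M/1 queues and Yechiali [11] for GI/M/1 queues; Stidham [12] surveys the area. Qu and Varma [13] study the tradeoff between reward and queue length for Markovian queues. For general renewal inputs, Ward and Kumar [14] prove asymptotic optimality of a threshold in heavy traffic, in a model with impatient customers. Theorem 4 takes no limit, covers every load, and compares against policies that can evict at any time.

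The idea of using last-come-first-served order to turn social optimization into individual stopping belongs to [2], [3], who apply it to Markovian queues. It parallels the link between singular control and stopping [15]. Theorem 1 develops it for two general renewal processes under a delay constraint. We know of no earlier version of Theorem 3 or of the second-moment guarantee in Theorem 4.

## VII. Final Thoughts

Under renewal arrivals, optimal spot scheduling is a stopping problem for one job. With finite variances, a fixed cap matches the optimal cost using at most $9r$ extra delay. The best constant lies between $1$ and $9$ and remains open, as does learning the index when the laws are unknown.
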